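# A Short Proof of the Waiting Time Bounds for Caching with Unknown Popularity Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small cell network is considered in which users and caches form independent Poisson point processes, and the users issue Poisson requests for $N$ files according to a fixed but unknown popularity profile. Bharath and Nagananda showed that, above a threshold on the user density, an explicit waiting time suffices to learn an $\epsilon$-optimal random caching strategy with probability at least $1-\delta$. They also gave a transfer learning version for a source distribution close enough to the true profile. We prove both theorems by one short, self-contained argument, which bounds the indicator of failure by a sum of $N$ products over the samples and then takes expectations. The term $\log(2N/\delta)$ improves to $\log(N/\delta)$, and all other constants are unchanged. For the offloading loss of this network, the same argument gives a waiting time that depends on $N$ only through $\log N$, instead of $N^2\log N$, provided the cell holds at least $2\log(N/\delta)$ users on average.

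## I. Introduction

Files stored at small base stations (SBSs) can be delivered to nearby users without loading the backhaul link of the macro base station (BS). What should be stored depends on what is popular. When the popularity profile is known, this is an optimization problem, studied for Poisson networks in [1]. In practice the BS has to learn the profile from requests, and one would like to know how long it must wait.

In [2], an explicit sufficient waiting time was derived for a random caching strategy [2, Theorem 2]. It was then extended to a transfer learning (TL) scheme that also uses samples from a related domain [2, Theorem 3]. Both theorems reappear in [3], together with results for parametric profiles. In [4], time-varying profiles were treated using Rademacher complexity and mixing coefficients. In [5], the Dvoretzky–Kiefer–Wolfowitz inequality was used to bound the regret of a single cache in terms of a popularity gap, independently of the library size.

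### A. Main contributions of this paper

The simplest earlier proof that we know is the one in [2]. It bounds the excess loss by a deviation that is uniform over all strategies, and bounds that deviation by the largest error in the estimated profile. It then applies the two-sided Hoeffding inequality to each file and averages over the Poisson variables. The TL theorem has a second proof, which splits the estimate into a fluctuation and a bias that depends on the random sample size.

We instead give each sample $N$ scores, and observe that learning can fail only if one of the $N$ total scores is nonnegative. This has the following consequences:

1. The uniform deviation bound, the error analysis of the estimated profile and the two-sided tail bound are not needed.
2. One proof gives both theorems, because target and source samples satisfy the same one-sample estimate. It also covers the event that no request arrives, where the estimator of [2] is undefined.
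3. Both theorems hold with $N$ in place of $2N$ (Theorems 2 and 3).
4. For the offloading loss of Theorem 1, reversing a sign in the proof removes the factor $N^2$ from the waiting time, under a density condition of the same kind (Proposition 1).

The tools are classical. Comparing the empirical minimizer with one fixed optimum is the "basic inequality" of M-estimation [6]. Passing from a convex hull to its vertices is standard in learning theory; see, e.g., [7]. The one-sample estimate is Hoeffding's lemma [8], and we include its usual short proof [9, Lemma 2.2]. A sum over files and the final Poisson average also occur in [2]. Our contribution is the choice of scores that lets these tools prove both theorems in one pass.

Section II describes the model, Section III states the results, and Section IV concludes. The proofs are in the appendices, and the whole proof of Theorems 2 and 3 is Appendix B.

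## II. System Model and Communications Protocol

We use the model of [2]. Users and SBSs form independent Poisson point processes in the plane, with densities $\lambda_u>0$ and $\lambda_s>0$. There are $N$ files of $B$ bits each, with popularity profile $\mathcal P=(p_1,\dots,p_N)$. A caching strategy is a probability vector $\Pi=(\pi_1,\dots,\pi_N)$. Each SBS independently fills its cache with $M$ independent draws from $\Pi$.

A user can reach the SBSs within distance $\gamma>0$. If none of them holds the requested file, the BS sends it at rate $R_0$, which takes time $B/R_0$. The *offloading loss* $\mathcal T(\Pi,\mathcal P)$ is the mean of this overhead for one request of a typical user.

**Theorem 1** ([2, Appendix A], [3, Theorem 1]). *The offloading loss is*

$$\mathcal T(\Pi,\mathcal P)=\frac{B}{R_0}\sum_{i=1}^N g(\pi_i)\,p_i, \tag{1}$$

*where*

$$g(x)=\exp\{-\lambda_s\pi\gamma^2[1-(1-x)^M]\}. \tag{2}$$

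*Proof:* See Appendix A. ∎

The theorem statements in [2] print $g(x)=\exp\{-\lambda_u\pi\gamma^2(1-x)^M\}$, whereas Appendix A of [2] and the statements in [3] have (2). To cover both readings, Theorems 2 and 3 take (1) as the definition of the loss, with **any continuous** $g:[0,1]\to(0,\infty)$.

Fix a minimizer $\Pi^*$ of $\mathcal T(\cdot,\mathcal P)$. Given an estimate $\hat{\mathcal P}$, the BS uses a minimizer $\hat\Pi^*$ of $\mathcal T(\cdot,\hat{\mathcal P})$, with ties broken by any measurable rule. If there are no samples, $\hat\Pi^*$ is arbitrary. The optimal and achieved losses are

$$\mathcal T^*\triangleq\mathcal T(\Pi^*,\mathcal P),\qquad \hat{\mathcal T}^*\triangleq\mathcal T(\hat\Pi^*,\mathcal P).$$

## III. Learning Complexity

**Definition 1** (*Request model*). Each user issues requests at the times of an independent Poisson process of rate $\lambda_r>0$. The requested indices are i.i.d. with law $\mathcal P$, independent of the request times and user locations.

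The BS records the requests made during $[0,\tau]$ by the users within distance $R$. Let $n$ be their number, and $X_1,\dots,X_n$ the requested indices. Throughout, $\epsilon>0$, $\delta\in(0,1)$, and

$$G\triangleq\sup_\Pi\sum_{i=1}^N g(\pi_i),\qquad \bar\epsilon\triangleq\frac{R_0\,\epsilon}{2BG}. \tag{3}$$

### A. Learning from the target domain only

Here $\hat{\mathcal P}$ is the empirical distribution of $X_1,\dots,X_n$.

**Theorem 2.** *Let $g^*\triangleq1-e^{-2\bar\epsilon^2}$. If $\lambda_u>\frac{1}{\pi R^2}\log\frac N\delta$ and*

$$\tau\ge\frac{1}{\lambda_r g^*}\log\left(\frac{1}{1-\frac{1}{\lambda_u\pi R^2}\log\frac N\delta}\right), \tag{4}$$

*then $\hat{\mathcal T}^*\le\mathcal T^*+\epsilon$ with probability at least $1-\delta$.*

*Proof:* See Appendix B. ∎

Replacing $N/\delta$ by $2N/\delta$ makes both hypotheses more restrictive and gives [2, Theorem 2]. For densities at or below its threshold, that theorem writes $\tau\ge\infty$ and so asserts nothing about finite waiting times.

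### B. Transfer learning

Now the BS also holds $m\ge0$ source domain samples $X_{n+1},\dots,X_{n+m}$. They are i.i.d. with law $\mathcal Q=(q_1,\dots,q_N)$ and independent of the users and their requests. The estimate $\hat{\mathcal P}$ is the empirical distribution of all $n+m$ samples.

**Theorem 3.** *Suppose that $\epsilon_{pq}\triangleq\bar\epsilon-\max_i|p_i-q_i|>0$, and that*

$$\Lambda\triangleq\frac{1}{\lambda_u\pi R^2}\left(\log\frac N\delta-2\epsilon_{pq}^2m\right)<1.$$

*If*

$$\tau\ge\max\left\{0,\ \frac{1}{\lambda_r(1-e^{-2\epsilon_{pq}^2})}\log\frac1{1-\Lambda}\right\}, \tag{5}$$

*then $\hat{\mathcal T}^*\le\mathcal T^*+\epsilon$ with probability at least $1-\delta$.*

*Proof:* See Appendix B. ∎

The condition $\epsilon_{pq}>0$ is the accuracy condition of [2, Theorem 3]. With $2N$ in place of $N$, the conditions $\Lambda<1$ and (5) become its density and waiting time conditions, so that theorem also follows.

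For the function (2) we have $g(0)=1$, so $N-1\le G\le N$. This is the origin of the $N^2$ scaling in [2]. The hit probabilities $1-g(\pi_i)$, however, have a sum that is bounded independently of $N$, and the proof applies equally well to them.

**Proposition 1.** *Let $g$ be given by (2), and let $H\triangleq\lambda_s\pi\gamma^2M$ be the mean number of cache slots within reach of a user. Then Theorems 2 and 3 remain true with $\bar\epsilon=R_0\epsilon/(2BH)$. In particular, if $\lambda_u\pi R^2\ge2\log(N/\delta)$, the conclusion of Theorem 2 holds whenever*

$$\tau\ge\frac{8B^2H^2}{\pi R^2\lambda_u\lambda_rR_0^2\epsilon^2}\,\log\frac N\delta. \tag{6}$$

*Proof:* See Appendix C. ∎

## IV. Concluding Remarks

Both waiting time theorems of [2] were obtained by taking the expectation of one pointwise inequality, (8) below. The proof used only that the loss is linear in the popularity profile, with nonnegative coefficients of bounded sum. Applied to the hit probabilities, it showed that the factor $N^2$ in the earlier bound comes from the analysis and is not a property of the network.

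Two questions are not addressed here:

1. All the waiting times above are sufficient conditions. We do not claim that their dependence on $\epsilon$, $H$ or $N$ is optimal.
2. The expectation of (8) factors because the requested indices are independent. Dependent requests, as in [4], need a further argument.

## Appendix A: Proof of Theorem 1

Each SBS holds file $i$ independently with probability $1-(1-\pi_i)^M$. By the standard thinning argument, the number of reachable SBSs that hold it is Poisson with mean $\lambda_s\pi\gamma^2[1-(1-\pi_i)^M]$. This number is zero with probability $g(\pi_i)$, and averaging over the requested file gives (1). ∎

## Appendix B: Proof of Theorems 2 and 3

Theorem 2 is the case $m=0$, $\mathcal Q=\mathcal P$ of Theorem 3, which we now prove. Let $\mathcal E$ be the failure event $\{\hat{\mathcal T}^*>\mathcal T^*+\epsilon\}$, and put $t\triangleq2\epsilon_{pq}$ and $z\triangleq e^{-t^2/2}$. Define $u,v\in\mathbb R^N$ by

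$$u_j\triangleq g(\hat\pi_j^*)/G,\qquad v_j\triangleq g(\pi_j^*)/G.$$

Each vector has nonnegative entries with sum at most one, and $v$ is not random. With $e_1,\dots,e_N$ the unit vectors, give a sample $x$ the scores

$$Y_i(x)\triangleq\langle e_i-v,\ \mathcal P-e_x\rangle-2\bar\epsilon,\qquad i=1,\dots,N.$$

*Failure makes some total score nonnegative.* Let $d\triangleq\sum_{l=1}^{n+m}(\mathcal P-e_{X_l})$. The event $\mathcal E$ says that $\langle u-v,\mathcal P\rangle>2\bar\epsilon$, and the choice of $\hat\Pi^*$ gives $\sum_l\langle u-v,e_{X_l}\rangle\le0$. Hence, on $\mathcal E$,

$$2\bar\epsilon\,(n+m)\le\langle u-v,d\rangle\le\max_i\,\langle e_i-v,d\rangle. \tag{7}$$

For the second inequality, the entries of $d$ sum to zero, so $\max_i d_i\ge0$ and therefore $\langle u,d\rangle\le\max_i d_i$. By (7), $\sum_lY_i(X_l)\ge0$ for some $i$. With empty products equal to one, this gives

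$$\mathbf 1\{\mathcal E\}\le\sum_{i=1}^N\ \prod_{l=1}^{n+m}e^{tY_i(X_l)}. \tag{8}$$

*Each factor has mean at most $z$.* Let $X$ have law $\mathcal P$ or $\mathcal Q$, and put $\psi(s)\triangleq\log\mathbb E\,e^{sY_i(X)}$. Since $\|e_i-v\|_1\le2$,

$$\psi'(0)=\mathbb E\,Y_i(X)\le2\max_j|p_j-q_j|-2\bar\epsilon=-t.$$

Next, $\psi''(s)$ is the variance of $Y_i(X)$ when the law of $X$ is reweighted in proportion to $e^{sY_i}$. This variance is at most one, because $Y_i(x)$ is a constant plus $v_x-\mathbf 1\{x=i\}\in[-1,1]$. As $\psi(0)=0$, Taylor's formula gives $\psi(t)\le-t^2+t^2/2=\log z$.

*Taking expectations.* A Poisson variable $K$ of mean $\nu$ satisfies $\mathbb E\,y^K=e^{-\nu(1-y)}$. The count $n$ is a sum of independent Poisson$(\lambda_r\tau)$ variables over a Poisson$(\lambda_u\pi R^2)$ number of users, so two uses of this formula evaluate $\mathbb E\,z^n$. Given $n$, the samples are independent, and (8) yields

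$$\Pr\{\mathcal E\}\le Nz^m\,\mathbb E\,z^n=Nz^m\exp\left\{-\lambda_u\pi R^2\left(1-e^{-\lambda_r\tau(1-z)}\right)\right\}.$$

Finally, $Nz^m=\delta\,e^{\lambda_u\pi R^2\Lambda}$, and (5) gives $1-e^{-\lambda_r\tau(1-z)}\ge\Lambda$. Hence $\Pr\{\mathcal E\}\le\delta$. ∎

## Appendix C: Proof of Proposition 1

Let $h\triangleq1-g$ and $\bar\epsilon=R_0\epsilon/(2BH)$. From $1-e^{-y}\le y$ and $1-(1-x)^M\le Mx$ we get $0\le h(x)\le Hx$ on $[0,1]$. The vectors

$$u_j\triangleq h(\hat\pi_j^*)/H,\qquad v_j\triangleq h(\pi_j^*)/H$$

therefore again have nonnegative entries with sum at most one. The event $\mathcal E$ now says that $-\langle u-v,\mathcal P\rangle>2\bar\epsilon$, and the choice of $\hat\Pi^*$ gives $\sum_l\langle u-v,e_{X_l}\rangle\ge0$. So (7) and (8) hold with

$$d\triangleq\sum_l(e_{X_l}-\mathcal P),\qquad Y_i(x)\triangleq\langle e_i-v,\ e_x-\mathcal P\rangle-2\bar\epsilon.$$

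The bounds $\psi'(0)\le-t$ and $\psi''\le1$ are unaffected by this change of sign, and the rest of Appendix B applies as written. This proves the first assertion.

It remains to check (6). If $\bar\epsilon>1/2$, then $\mathcal E$ is empty, because $|\langle u-v,\mathcal P\rangle|\le1$. Otherwise $g^*=1-e^{-2\bar\epsilon^2}\ge\bar\epsilon^2$. With $m=0$, the density assumption reads $0<\Lambda\le1/2$, so $\log\frac1{1-\Lambda}\le2\Lambda$. The right side of (4) is then at most $2\Lambda/(\lambda_r\bar\epsilon^2)$, which equals the right side of (6). ∎
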